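# Random Designs and the Nonparametric Oracle Property: Sharp Conditions for the Adaptive COSSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression estimator is nonparametric oracle (np-oracle) if it selects the correct functional components while converging at the optimal rate. The adaptive COSSO was shown to have this property for periodic additive functions observed on a regular grid, and the case of random designs was left open. We settle that case for design densities bounded away from zero and infinity. The predictors may be dependent, the function need not be periodic, interactions may have any order, and the errors need only a bounded conditional variance. We find the exact set of weight exponents for which the property holds. It depends on the smoothness of the design density and on the order of the interactions present. For additive cubic splines, the exponent condition known for grids remains sufficient over a Hölder class of densities if and only if the Hölder exponent is at least $1/2$. We also obtain the limiting probability of correct selection, and treat additive models with polynomially or nearly exponentially many predictors.

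*Key words and phrases:* Adaptive COSSO, dependent predictors, oracle property, random design, smoothing spline ANOVA, variable selection.

## 1. Introduction

Suppose that $y_i=f_0(\boldsymbol x_i)+\varepsilon_i$, $i=1,\dots,n$, where $\boldsymbol x_i\in[0,1]^p$ and $f_0$ is an unknown smooth function. Smoothing spline ANOVA (Wahba (1990), Lin (2000)) writes $f_0$ as a sum of main effects and interactions. The COSSO of Lin and Zhang (2006) penalizes the sum of the norms of these components, and so can estimate some of them as exactly zero. Following the adaptive LASSO of Zou (2006), Storlie, Bondell, Reich, and Zhang (2011) weighted each norm by the size of an initial estimate raised to a power $-\gamma$. The result is the adaptive COSSO, or ACOSSO.

Storlie et al. call an estimator *np-oracle* if it converges at the optimal rate and finds the nonzero components with probability tending to one. Their selection theory concerns additive models with periodic second order Sobolev components, sub-Gaussian errors, and a full tensor product grid. There, a null component with weight $w$ is removed when $n\lambda^2w^2\to\infty$, where $\lambda$ is the tuning parameter, and the ACOSSO is np-oracle for $\gamma>3/4$. The proof diagonalizes all the Gram matrices at once, which is possible because of the grid. They conjectured that selection consistency extends beyond this setting, and named random designs as an open problem.

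Related work does not answer this question. The selection theory of Zhang, Cheng, and Liu (2011) for a similar penalty also uses a tensor product design. Bach (2008, Section 4.2) allows random designs and proves selection consistency for adaptive multiple kernel learning with $\gamma>1$, but assumes a range condition on $f_0$ and does not obtain the optimal rate. Huang, Horowitz, and Wei (2010) obtain both selection and the optimal rate for a different estimator, the adaptive group LASSO on B-splines, in additive models with $\log p=o(n^{2m/(2m+1)})$, where $m$ is the smoothness. Koltchinskii and Yuan (2010) and Raskutti, Wainwright, and Yu (2012) give estimation rates for doubly penalized methods. For models with interactions, Cho and Liu (2026) develop tests for single components under a uniform design, and Park, Kim, and Kim (2026) study selection by a neural estimator that is rate optimal up to logarithms.

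What changes when the predictors are dependent? The smoothing bias of the nonzero components stays in the residuals, where a null component can pick it up. Effects of this kind are familiar in partial spline models (Rice (1986)) and in the estimation of one additive component (Gregory, Mammen, and Wahl (2021)). We determine the size of this effect for the ACOSSO. If the design density has Hölder smoothness $s$ and $f_0$ has interactions of order at most $a$, the critical exponent is

$$\gamma^*=1-\frac1m\min\Big\{\frac12,\frac sa\Big\}.$$

The np-oracle property holds throughout this class for $\gamma>\gamma^*$, and fails somewhere in it for $\gamma<\gamma^*$. We also decide the case $\gamma=\gamma^*$. Thus the grid result carries over to sufficiently smooth densities, but is false for some continuous ones.

Sections 2 and 3 describe the model and the estimator. Section 4 states the main results, Section 5 lets $p$ grow with $n$, and Section 6 concludes. All proofs are in the appendix.

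## 2. Smoothing Spline ANOVA and the COSSO

For an integer $m\ge1$, let $\mathcal S^m$ be the Sobolev space on $[0,1]$ with squared norm $\sum_{l<m}(\int g^{(l)})^2+\int(g^{(m)})^2$. Let $\mathcal W$ be its $p$-fold tensor product, with norm $\|\cdot\|_{\mathcal F}$. For fixed $p$, $\|f\|_{\mathcal F}^2$ is equivalent to $\sum_{\alpha\in\{0,\dots,m\}^p}\|\partial^\alpha f\|_2^2$, where $\|\cdot\|_2$ is the Lebesgue $L_2$ norm. Write $E_j$ for integration over $x_j$ and, for $u\subset\{1,\dots,p\}$, put

$$P^u=\prod_{j\in u}(I-E_j)\prod_{j\notin u}E_j,\qquad \mathcal F_u=P^u\mathcal W .$$

The $P^u$ are mutually orthogonal projections both in $\mathcal W$ and in $L_2$. Each $\mathcal F_u$ has a bounded reproducing kernel $K_u$. The model with interactions up to order $r\le p$ is

$$\mathcal F=\{1\}\oplus\bigoplus_{u\in\mathcal J}\mathcal F_u,\qquad \mathcal J=\{u:1\le|u|\le r\}.$$

Set $[f,g]=\sum_{u\in\mathcal J}\langle P^uf,P^ug\rangle_{\mathcal F}$ and $[f]=[f,f]^{1/2}$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The smoothing spline minimizes

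$$\|y-f\|_n^2+\lambda_0[f]^2 \tag{2.1}$$

over $\mathcal F$, and the COSSO replaces $[f]^2$ by $\sum_{u\in\mathcal J}\|P^uf\|_{\mathcal F}$. The optimal rate of convergence in $\mathcal F$ (Lin (2000)) is

$$\delta=\delta_n=\{n^{-1}(\log n)^{r-1}\}^{m/(2m+1)}. \tag{2.2}$$

## 3. The Adaptive Estimator

Given weights $0<w_u\le\infty$, an ACOSSO estimate $\hat f$ is any minimizer over $\mathcal F$ of

$$\|y-f\|_n^2+\lambda\sum_{u\in\mathcal J}w_u\|P^uf\|_{\mathcal F}, \tag{3.1}$$

with $\infty\cdot0=0$. A minimizer exists because the criterion is coercive and weakly lower semicontinuous. The weights of Storlie et al. (2011) are

$$w_u=\|P^u\tilde f\|_2^{-\gamma},\qquad \gamma>0. \tag{3.2}$$

Unless stated otherwise, $\tilde f$ is the smoothing spline (2.1), computed from the same data.

### 3.1. An equivalent formulation of selection

Assume $f_0\in\mathcal F$. Let $A=\{u\in\mathcal J:P^uf_0\ne0\}$, $U=\mathcal J\setminus A$, and $\hat A=\{u\in\mathcal J:P^u\hat f\ne0\}$. Let $\check f$ minimize (3.1) over the true model $\mathcal F_A=\{1\}\oplus\bigoplus_{u\in A}\mathcal F_u$, and let $e=y-\check f$ be its residual vector. For $v\in U$, define the functional $S_v(h)=\langle e,h\rangle_n$ on $\mathcal F_v$, with dual norm $\|S_v\|$. The next lemma is the usual witness argument (Bach (2008), Wainwright (2009)).

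**Lemma 1.** *(i) If $2\|S_v\|<\lambda w_v$ for all $v\in U$, then (3.1) has the same minimizers over $\mathcal F$ and over $\mathcal F_A$. (ii) If some minimizer over $\mathcal F$ lies in $\mathcal F_A$, then $2\|S_v\|\le\lambda w_v$ for all $v\in U$.*

## 4. Asymptotic Properties

In this section $p$ and $f_0$ are fixed, and the $(\boldsymbol x_i,\varepsilon_i)$ are independent copies of a pair $(\boldsymbol x,\varepsilon)$. We assume throughout that

**(C1)** $\boldsymbol x$ has a density $\rho$ on $[0,1]^p$ that is bounded away from zero and infinity;

**(C2)** $\mathrm E(\varepsilon\mid\boldsymbol x)=0$ and $\mathrm E(\varepsilon^2\mid\boldsymbol x)$ is bounded.

Converse statements also need the noise to be nondegenerate:

**(C3)** $\mathrm E\{\min(\varepsilon^2,1)\mid\boldsymbol x\}$ is bounded away from zero.

Let $\mathcal D^0$ be the class of all densities in (C1). For $s>0$ and $l=\lceil s\rceil-1$, let $\mathcal D^s$ consist of those that extend to a function on $\mathbb R^p$ whose derivatives of order at most $l$ are bounded, with those of order $l$ Hölder continuous of exponent $s-l$. These classes decrease in $s$. We say that $f_0$ has *order at most $a$*, where $1\le a\le r$, if $|u|\le a$ for all $u\in A$.

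The inner product of $L_2(\rho)$ is $\langle\cdot,\cdot\rangle_\rho$, and $\Pi$ is the orthogonal projection in $L_2(\rho)$ onto the closure of $\mathcal F_A$. The estimator is *np-oracle* if $\Pr(\hat A=A)\to1$ and $\|\hat f-f_0\|_n+\|\hat f-f_0\|_2=O_p(\delta)$.

**Theorem 1.** (Convergence Rate) *Let $\lambda\asymp\delta^2$. Suppose that the weights, which may depend on the data, satisfy $w_u^{-1}=O_p(1)$ for $u\in\mathcal J$ and $w_u=O_p(1)$ for $u\in A$. Then $\|\hat f-f_0\|_n+\|\hat f-f_0\|_2=O_p(\delta)$ and $[\hat f]=O_p(1)$.*

**Corollary 1.** (Optimal Convergence) *If $\lambda\asymp\lambda_0\asymp\delta^2$, the weights (3.2) satisfy the conditions of Theorem 1 for every $\gamma>0$.*

To describe selection, let $(Z_v)_{v\in U}$ be jointly Gaussian, centered random elements of the spaces $\mathcal F_v$, with

$$\mathrm E\langle Z_v,h\rangle_{\mathcal F}\langle Z_{v'},h'\rangle_{\mathcal F}=\mathrm E\{\varepsilon^2(h-\Pi h)(\boldsymbol x)\,(h'-\Pi h')(\boldsymbol x)\}.$$

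**Theorem 2.** (Selection Consistency) *Let $f_0$ have order at most $a$, let $\rho\in\mathcal D^s$ with $0\le s<ma$, and let $\lambda\asymp\delta^2$. Suppose that $w_u+w_u^{-1}=O_p(1)$ for $u\in A$.*

*(i) We have $\Pr(\hat A=A)\to1$ if, for every $v\in U$,*

$$n\lambda^2w_v^2\xrightarrow{p}\infty\qquad\text{and}\qquad \frac{\delta^{1+s/(ma)}}{\lambda w_v}=O_p(1). \tag{4.1}$$

*(ii) Suppose that $s>a/2$, or that $r=1$ and $s=1/2$. Then the first condition in (4.1) implies the second. If also (C3) holds and $n^{1/2}\lambda w_v\xrightarrow{p}c_v\in[0,\infty]$ for $v\in U$, then*

$$\Pr(\hat A=A)\to\Pr(2\|Z_v\|_{\mathcal F}\le c_v\text{ for all }v\in U). \tag{4.2}$$

*In particular, under (C3) and with nonrandom $w_v$, $v\in U$, selection is consistent if and only if $n\lambda^2w_v^2\to\infty$ for all $v\in U$.*

Our main result involves two conditions on the exponent. The first controls the noise and the second controls the smoothing bias:

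$$\gamma>1-\frac1{2m}\ \text{ if } r=1,\qquad \gamma\ge1-\frac1{2m}\ \text{ if } r\ge2; \tag{4.3}$$

$$\gamma\ge1-\frac s{ma}. \tag{4.4}$$

**Theorem 3.** (Nonparametric Oracle Property) *Use the weights (3.2) with $\lambda\asymp\lambda_0\asymp\delta^2$. Let $s\ge0$ and $1\le a\le r$.*

*(i) If (4.3) and (4.4) hold, the ACOSSO is np-oracle for every $\rho\in\mathcal D^s$ and every $f_0\in\mathcal F$ of order at most $a$.*

*(ii) Suppose that (4.3) fails and (C3) holds. Then $\limsup\Pr(\hat A=A)<1$ for every $\rho\in\bigcup_{s'>a/2}\mathcal D^{s'}$ and every $f_0$ of order at most $a$ with $U\neq\emptyset$. The probability tends to zero if $\gamma<1-1/(2m)$.*

*(iii) Suppose that (4.4) fails and $a<p$. There are a continuous $\rho\in\mathcal D^s$ and an $f_0\in\mathcal F$ of order at most $a$, neither depending on $n$, such that $\Pr(\hat A=A)\to0$ for all errors satisfying (C2) and (C3).*

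*Hence, for $a<p$, the ACOSSO is np-oracle for all $\rho\in\mathcal D^s$, all $f_0$ of order at most $a$, and all errors satisfying (C2), if and only if (4.3) and (4.4) hold.*

**Remark 1.** Take $m=2$ and $r=1$, as in Storlie et al. (2011). The conditions become $\gamma>3/4$ and $\gamma\ge1-s/2$. For $s\ge1/2$, their range $\gamma>3/4$ is therefore both sufficient and necessary. For $s<1/2$ and $3/4<\gamma<1-s/2$, their condition $n\lambda^2w_v^2\to\infty$ holds, yet the wrong model can be chosen with probability tending to one. When two-way interactions are present, the dividing class is that of Lipschitz densities.

**Remark 2.** Every $\gamma\ge1$ works with no smoothness of $\rho$, and no smaller exponent does. This covers the value $\gamma=2$ that Storlie et al. chose empirically.

**Remark 3.** The results hold for each fixed $f_0$, and $\delta$ is the optimal rate for the fitted space $\mathcal F$. They concern random designs, so the grid theorem is not formally a special case.

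## 5. A Growing Number of Predictors

Now take $r=1$, identify $\{j\}$ with $j$, and let $p=p_n$, with $f_0$ and $A$ fixed. The observations are still independent and identically distributed for each $n$. Replace (C1) and (C2) by the following, with constants free of $n$ and $v$.

**(G1)** For some $0\le s\le1/2$ and every $v\le p$, the density of $(x_j)_{j\in A\cup\{v\}}$ is in $\mathcal D^s$, with common bounds and Hölder constants.

**(G2)** $\sum_{j=1}^p\|P^jf\|_2^2\le C\,\mathrm Ef(\boldsymbol x)^2$ for all $f\in\mathcal F$.

**(G3)** $\mathrm E(\varepsilon\mid\boldsymbol x)=0$ and $\mathrm E\{\exp(\varepsilon^2/C)\mid\boldsymbol x\}\le2$.

For example, (G2) holds if the predictors are independent given a latent variable and have conditional densities bounded below. To see this, bound $\mathrm Ef^2$ below by the mean conditional variance.

**Theorem 4.** (Growing Dimension) *Assume (G1)–(G3) and $\lambda\asymp\delta^2$. The ACOSSO with weights (3.2) is np-oracle, with rate $\delta=n^{-m/(2m+1)}$, in each of the following cases.*

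*(i) $p=o(n^{2m/(2m+1)}/\log n)$, $\tilde f$ is the smoothing spline with $\lambda_0\asymp\delta^2$, and $\gamma>1-s/m$.*

*(ii) $\log p=O(n^{1-b})$ for some $0<b<1$, $\tilde f$ is the COSSO with $\lambda_0=n^{-b/2}\log n$, and $\gamma\ge4/b$.*

By Theorem 3, the threshold for $\gamma$ in (i) cannot be lowered. Case (ii) permits larger $p$ than Huang, Horowitz, and Wei (2010), under stronger design assumptions than theirs. We do not claim that its exponent is sharp.

## 6. Conclusions and Further Work

Under a random design, the penalty on a null component must dominate both the noise and the bias left by the nonzero components. Theorem 3 says exactly when the adaptive weights do so. The bias imposes no further condition when $s\ge a/2$, and the choice $\gamma\ge1$ works for every density in (C1). Densities that vanish on part of the cube, data-driven choices of $\lambda$, and the sharp exponent in Theorem 4(ii) are not treated here.

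## A. Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $\mathbb P_n-\mathbb P$ for a sample mean minus its expectation. From (2.2),

$$\delta^{1+1/(2m)}=n^{-1/2}(\log n)^{(r-1)/2}, \tag{A.1}$$

so $n^{1/2}\delta^2$ tends to zero at a polynomial rate.

### A.1. Equivalent form

**Proof of Lemma 1.** Let $\mathrm{pen}(f)$ be the penalty in (3.1) and $\mathcal L(f)$ the whole criterion. Optimality of $\check f$ gives $\mathrm{pen}(g)-\mathrm{pen}(\check f)\ge2\langle e,g-\check f\rangle_n$ for $g\in\mathcal F_A$. For $h_v\in\mathcal F_v$, convexity of the squared error then gives

$$\mathcal L\Big(g+\sum_{v\in U}h_v\Big)\ge\mathcal L(\check f)+\sum_{v\in U}(\lambda w_v-2\|S_v\|)\|h_v\|_{\mathcal F}.$$

This proves (i). The squared error is strictly convex in the fitted values, so all minimizers over $\mathcal F_A$ have residual $e$. If one of them minimizes over $\mathcal F$, add $th_v$ to it and let $t\downarrow0$ to get (ii). ∎

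### A.2. Convergence rate

For $0<\mu\le1/2$, give $\mathcal F$ the inner product $\langle f,g\rangle_{(\mu)}=\langle f,g\rangle_\rho+\mu[f,g]$. Let $R_{\boldsymbol x}$ represent evaluation at $\boldsymbol x$ in this inner product, and put $N(\mu)=\mu^{-1/(2m)}\{\log(1/\mu)\}^{r-1}$. This norm, and the linearization in Lemma 3, are standard tools in spline theory; see Lin (2000), Shang and Cheng (2013), and Cho and Liu (2026).

**Lemma 2.** *We have $\sup_{\boldsymbol x}\|R_{\boldsymbol x}\|^2_{(\mu)}\le CN(\mu)$. With suprema over the unit ball of $\|\cdot\|_{(\mu)}$,*

$$\mathrm E\sup_f\langle\varepsilon,f\rangle_n^2\le \frac{CN(\mu)}n,\qquad \mathrm E\sup_{f,g}\{(\mathbb P_n-\mathbb P)(fg)\}^2\le\frac{CN(\mu)^2}n. \tag{A.2}$$

**Proof.** Higher order reflection and a cutoff give a linear extension from $[0,1]$ to periodic functions on a larger interval, bounded both in $L_2$ and in the Sobolev norm of order $m$. Apply it in each coordinate of $f\in\mathcal F_u$. With $\pi(k)=\prod_{j\in u}(1+|k_j|)$, the Fourier coefficients $f_k$ of the extension satisfy

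$$\sum_k\{1+\mu\pi(k)^{2m}\}|f_k|^2\le C(\|f\|_2^2+\mu\|f\|_{\mathcal F}^2).$$

At most $CT(1+\log T)^{|u|-1}$ indices have $\pi(k)\le T$. Summing over dyadic ranges gives $\sum_k\{1+\mu\pi(k)^{2m}\}^{-1}\le CN(\mu)$. By Cauchy–Schwarz,

$$\|f\|_\infty^2\le CN(\mu)(\|f\|_2^2+\mu\|f\|_{\mathcal F}^2),\qquad f\in\mathcal F_u. \tag{A.3}$$

Adding the components and using (C1) proves the first claim. The two suprema are at most $\|n^{-1}\sum_i\varepsilon_iR_{\boldsymbol x_i}\|_{(\mu)}^2$ and the squared Hilbert–Schmidt norm of $(\mathbb P_n-\mathbb P)(R_{\boldsymbol x}\otimes R_{\boldsymbol x})$. Both are squared norms of averages of independent centered terms, and (A.2) follows. ∎

**Proof of Theorem 1.** Put $\Delta=\hat f-f_0$ and $\mu=t\delta^2$, where $t\in(0,1]$ is fixed below. For large $n$, $N(\mu)\le Ct^{-1/(2m)}n\delta^2$ with $C$ free of $t$. Given $\eta>0$, Lemma 2 and the assumptions provide an $M$, free of $t$, such that for large $n$ the following hold with probability at least $1-\eta$. All weights are at least $1/M$, the weights on $A$ are at most $M$, and for all $f\in\mathcal F$,

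$$\|f\|_{(\mu)}^2\le2(\|f\|_n^2+\mu[f]^2),\qquad |\langle\varepsilon,f\rangle_n|\le Mt^{-1/(4m)}\delta\,(\|f\|_n+t^{1/2}\delta[f]).$$

Compare (3.1) at $\hat f$ and at $f_0$, and use $\sum_u\|P^u\hat f\|_{\mathcal F}\ge[\Delta]-[f_0]$. On the event above,

$$\|\Delta\|_n^2+\frac\lambda M[\Delta]\le2Mt^{-1/(4m)}\delta\|\Delta\|_n+2Mt^{1/2-1/(4m)}\delta^2[\Delta]+CM\lambda .$$

Choose $t$ so small that the coefficient of $[\Delta]$ on the right is at most $\lambda/(2M)$. Then $\|\Delta\|_n=O(\delta)$ and $[\Delta]=O(1)$ on the event, and hence $\|\Delta\|_\rho=O(\delta)$. ∎

**Lemma 3.** *If $\lambda_0\asymp\delta^2$, then $\|\tilde f-f_0\|_{(\lambda_0)}=O_p(\delta)$. Under (C3) there is a $c>0$ such that, for each $v\in\mathcal J$,*

$$\Pr\{\|P^v\tilde f\|_2\ge c\,\delta(\log n)^{(1-r)/2}\}\to1. \tag{A.4}$$

**Proof.** Take $\mu=\lambda_0$ and $\Delta=\tilde f-f_0$. The normal equations are

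$$\langle\Delta,g\rangle_n+\mu[\Delta,g]=\langle\varepsilon,g\rangle_n-\mu[f_0,g],\qquad g\in\mathcal F.$$

Taking $g=\Delta$ and using (A.2) proves the first claim.

Define $H:L_2\to\mathcal F$ by $\langle H\phi,g\rangle_{(\mu)}=\langle\phi,g\rangle_\rho$, so that $\|H\phi\|_{(\mu)}\le\|\phi\|_\rho$. Put $\xi=n^{-1}\sum_i\varepsilon_iR_{\boldsymbol x_i}$. The normal equations and (A.2) give

$$\|\tilde f-Hf_0-\xi\|_{(\mu)}=O_p(n^{1/2}\delta^3). \tag{A.5}$$

Let $\zeta_i=P^vR_{\boldsymbol x_i}$ and $T_n=\mathrm E\|\zeta_1\|_2^2$. Then $\|\zeta_i\|_2^2\le Cn\delta^2$. For $\phi\in P^vL_2$ we have $\langle\zeta_i,\phi\rangle_2=\{H(\phi/\rho)\}(\boldsymbol x_i)$, and so

$$\mathrm E\langle\zeta_1,\phi\rangle_2^2=\|H(\phi/\rho)\|_\rho^2\le C\|\phi\|_2^2. \tag{A.6}$$

If also $\phi\in\mathcal F_v$ and $\|\phi\|_2=1$, then

$$1=\langle H(\phi/\rho),\phi\rangle_{(\mu)}\le C\|H(\phi/\rho)\|_\rho+C\mu^{1/2}\|\phi\|_{\mathcal F}.$$

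Thus the left side of (A.6) is at least $c$ when $\mu^{1/2}\|\phi\|_{\mathcal F}$ is below a small constant. There are at least $c\mu^{-1/(2m)}$ such $\phi$ that are orthonormal in $L_2$: take $\prod_{j\in v}\sqrt2\cos(2\pi k_jx_j)$ and vary one frequency. Therefore $T_n\ge c\delta^{-1/m}$.

Now expand $\|P^v\xi\|_2^2=n^{-2}\sum_{i,i'}\varepsilon_i\varepsilon_{i'}\langle\zeta_i,\zeta_{i'}\rangle_2$. The terms with $i\ne i'$ have mean zero and, by (A.6), total variance at most $CT_n/n^2$. The diagonal is at least $n^{-2}\sum_i\min(\varepsilon_i^2,1)\|\zeta_i\|_2^2$, which has mean at least $cT_n/n$ and variance at most $C\delta^2T_n/n^2$. Since $T_n\to\infty$, Chebyshev's inequality gives $\|P^v\xi\|_2^2\ge cT_n/n$ with probability tending to one.

Finally, let $\phi\in P^vL_2$ be a nonrandom unit vector whose span contains $P^vHf_0$. By (A.6),

$$\|P^v(Hf_0+\xi)\|_2^2\ge\|P^v\xi\|_2^2-\langle P^v\xi,\phi\rangle_2^2=\|P^v\xi\|_2^2-O_p(1/n).$$

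By (A.1), $T_n/n\ge c\delta^2(\log n)^{1-r}$. The remainder in (A.5) is negligible on this scale, and (A.4) follows. ∎

**Proof of Corollary 1.** By Lemma 3, $w_u\to\|P^uf_0\|_2^{-\gamma}$ in probability for $u\in A$, and $w_v^{-1}=O_p(\delta^\gamma)$ for $v\in U$. ∎

### A.3. Selection consistency

Assume the conditions of Theorem 2, and put $\sigma=s/(ma)<1$. For $h\in L_2$, let

$$\kappa(h)^2=\inf_{g\in\mathcal F_A}\{\|\Pi h-g\|_\rho^2+\lambda[g]^2\}.$$

Clearly $\kappa(h)\le\|h\|_\rho$, and $\kappa(h)\to0$ for each fixed $h$. The next lemma turns smoothness of the density into a rate for $\kappa$.

**Lemma 4.** *For $h\in\mathcal W$, $\kappa(h)\le C\delta^\sigma\|h\|_{\mathcal F}$.*

**Proof.** The case $s=0$ is immediate, so let $s>0$ and $\|h\|_{\mathcal F}=1$. Convolve the extension of $\rho$, at bandwidth $1/L$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish. The result $\rho_L$ satisfies

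$$\|\rho-\rho_L\|_\infty\le CL^{-s},\qquad\|\partial^\alpha\rho_L\|_\infty\le C_\alpha L^{(|\alpha|-s)_+},$$

and $\rho_L\ge c$ on the cube for large $L$.

Let $Q=P^\emptyset+\sum_{u\in A}P^u$. For $\alpha\in\{0,\dots,m\}^p$ with support $z$, the identities $\partial_jE_j=0$ give $\partial^\alpha Q=Q_z\partial^\alpha$, where

$$Q_z=\sum_{u\in A\cup\{\emptyset\},\,u\supset z}\ \prod_{j\in u\setminus z}(I-E_j)\prod_{j\notin u}E_j .$$

The summands are mutually orthogonal projections in $L_2$, so $Q_z$ is an orthogonal projection. It is zero if $|z|>a$.

For $\omega=1-t+t\rho_L$, $0\le t\le1$, consider the bounded operator $T_tg=Q(\omega g)$ on $\mathcal F_A$. Since $Q_z\partial^\alpha g=\partial^\alpha g$ for $g\in\mathcal F_A$, we have $\langle\partial^\alpha T_tg,\partial^\alpha g\rangle_2=\langle\partial^\alpha(\omega g),\partial^\alpha g\rangle_2$. Leibniz's rule and $\omega\ge c$ yield

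$$\|\partial^\alpha g\|_2\le C\|\partial^\alpha T_tg\|_2+C\sum_{\alpha'\le\alpha,\ \alpha'\ne\alpha}L^{(|\alpha|-|\alpha'|-s)_+}\|\partial^{\alpha'}g\|_2. \tag{A.7}$$

Induction on $|\alpha|$ gives $\|g\|_{\mathcal F}\le C_L\|T_tg\|_{\mathcal F}$, uniformly in $t$. Along a segment of bounded operators with such a uniform lower bound, one endpoint is onto if the other is (the method of continuity; Gilbarg and Trudinger (2001, Theorem 5.2)). As $T_0$ is the identity, there is a $g\in\mathcal F_A$ with $T_1g=Q(\rho_Lh)$.

For this $g$, $\|\partial^\alpha T_1g\|_2\le\|\partial^\alpha(\rho_Lh)\|_2\le CL^{(|\alpha|-s)_+}$. Use (A.7) again, with the inequality $(k-s)_++(l-s)_+\le(k+l-s)_+$ for $k,l\ge0$. Induction gives $\|\partial^\alpha g\|_2\le CL^{(|\alpha|-s)_+}$. The derivatives with $|z|>a$ vanish, and the others have $|\alpha|\le ma$. Hence $\|g\|_2\le C$ and $[g]\le CL^{ma-s}$.

Put $d=\Pi h-g$. Since $d=Qd$ and $Q\{\rho_L(h-g)\}=0$,

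$$\|d\|_\rho^2=\langle h-g,d\rangle_\rho=\int(\rho-\rho_L)(h-g)\,d\le CL^{-s}\|d\|_\rho .$$

Thus $\kappa(h)\le C(L^{-s}+\delta L^{ma-s})$. Take $L=\delta^{-1/(ma)}$. ∎

We next linearize the restricted fit. Put $D=f_0-\check f$. Theorem 1, with infinite weights on $U$, gives $\|D\|_{(\lambda)}=O_p(\delta)$. For $u\in A$, it follows that $\|P^u\check f\|_{\mathcal F}$ is bounded away from zero and infinity in probability. The same is then true of $\hat\tau_u=w_u/(2\|P^u\check f\|_{\mathcal F})$. We may therefore work on the event $\hat\tau\in\mathcal T=[1/M,M]^A$, with $M$ large and fixed, and let constants depend on $M$.

Write $[f,g]_\tau=\sum_{u\in A}\tau_u\langle P^uf,P^ug\rangle_{\mathcal F}$. Differentiating (3.1) at $\check f$ gives

$$\langle e,g\rangle_n=\lambda[\check f,g]_{\hat\tau},\qquad g\in\mathcal F_A. \tag{A.8}$$

Define $G_\tau:L_2\to\mathcal F_A$ by

$$\langle h-G_\tau h,g\rangle_\rho=\lambda[G_\tau h,g]_\tau,\qquad g\in\mathcal F_A. \tag{A.9}$$

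This is a self-adjoint contraction in $L_2(\rho)$. As an operator into $\mathcal F_A$ it is smooth in $\tau$, being obtained by inverting an affine family of invertible operators. The bias functional is

$$B_\tau(h)=\lambda[f_0,G_\tau h]_\tau=\langle f_0-G_\tau f_0,h\rangle_\rho .$$

Below, functionals on $\mathcal F_v$ are identified with elements of $\mathcal F_v$.

**Lemma 5.** *For $v\in U$,*

$$S_v=n^{-1/2}Z_{n,v}+B_{\hat\tau}+o_p(n^{-1/2}) \tag{A.10}$$

*in $\mathcal F_v$, where $(Z_{n,v})_{v\in U}$ converges in law to $(Z_v)_{v\in U}$. Moreover, $\sup_{\tau\in\mathcal T}\|B_\tau\|=o(\delta^{1+\sigma})$.*

**Proof.** Write $G=G_{\hat\tau}$. We have $e=\varepsilon+D$. By (A.8), $\langle e,Gh\rangle_n=\lambda[\check f,Gh]_{\hat\tau}$, and by (A.9), $\langle D,h-Gh\rangle_\rho=\lambda[D,Gh]_{\hat\tau}$. These give the exact identity

$$S_v(h)=\langle\varepsilon,h-Gh\rangle_n+B_{\hat\tau}(h)+(\mathbb P_n-\mathbb P)\{D(h-Gh)\}. \tag{A.11}$$

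Since $\hat\tau$ is random, we bound the first and last terms uniformly over $\mathcal T$.

*Step 1: derivatives in $\tau$.* The function $G_\tau h$ minimizes $\|\Pi h-g\|_\rho^2+\lambda[g,g]_\tau$ over $\mathcal F_A$. Hence

$$\|(G_\tau-\Pi)h\|_\rho+\lambda^{1/2}[G_\tau h]\le C\kappa(h). \tag{A.12}$$

For $\mathcal I\subset A$, let $\partial_{\mathcal I}=\prod_{u\in\mathcal I}\partial/\partial\tau_u$ and $g_{\mathcal I}=\partial_{\mathcal I}G_\tau h$. For nonempty $\mathcal I$, differentiating (A.9) gives

$$\langle g_{\mathcal I},g\rangle_\rho+\lambda[g_{\mathcal I},g]_\tau=-\lambda\sum_{u\in\mathcal I}\langle P^ug_{\mathcal I\setminus\{u\}},P^ug\rangle_{\mathcal F}.$$

Taking $g=g_{\mathcal I}$ shows that $\|g_{\mathcal I}\|_{(\lambda)}\le C\sum_{u\in\mathcal I}\lambda^{1/2}[g_{\mathcal I\setminus\{u\}}]$. By induction from (A.12),

$$\|\partial_{\mathcal I}(G_\tau-\Pi)h\|_\rho\le C\kappa(h)\qquad\text{for all }\mathcal I\subset A,\ \tau\in\mathcal T. \tag{A.13}$$

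*Step 2: a uniform bound.* Let $(h_k)$ be an orthonormal basis of $\mathcal F_v$. Then $\sum_k\|h_k\|_\rho^2=\mathrm EK_v(\boldsymbol x,\boldsymbol x)<\infty$, so $\sum_k\kappa(h_k)^2\to0$ by dominated convergence.

Let $V$ be a Hilbert space valued function of $(\boldsymbol x,\varepsilon)$, possibly depending on $n$, with $\mathrm E(\|V\|^2\mid\boldsymbol x)\le\bar V^2$. For a bounded operator $T$ on $L_2$, let $Y(T)$ be the square summable sequence with entries $(\mathbb P_n-\mathbb P)\{V\,(Th_k)(\boldsymbol x)\}$. Then

$$\mathrm E\|Y(T)\|^2\le n^{-1}\bar V^2\sum_k\|Th_k\|_\rho^2.$$

For a smooth Hilbert space valued function $\Phi$ on $\mathcal T$, the fundamental theorem of calculus in each coordinate gives $\sup_{\mathcal T}\|\Phi\|\le C\sum_{\mathcal I\subset A}\int_{\mathcal T}\|\partial_{\mathcal I}\Phi\|$. Apply this to $\Phi(\tau)=Y(G_\tau-\Pi)$. By (A.13),

$$\mathrm E\sup_{\mathcal T}\|Y(G_\tau-\Pi)\|=o(\bar Vn^{-1/2}),\qquad \mathrm E\sup_{\mathcal T}\|Y(I-G_\tau)\|=O(\bar Vn^{-1/2}). \tag{A.14}$$

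*Step 3: the expansion.* Take $V=\varepsilon$. By (A.14), the first term of (A.11) is $n^{-1/2}Z_{n,v}+o_p(n^{-1/2})$, where

$$Z_{n,v}=n^{-1/2}\sum_i\varepsilon_i\sum_k(h_k-\Pi h_k)(\boldsymbol x_i)\,h_k .$$

The summands are centered, square integrable, and identically distributed with a law free of $n$. The Hilbert space central limit theorem gives the joint limit.

Next take $V=R_{\boldsymbol x}$ with $\mu=\lambda$, for which $\bar V=Cn^{1/2}\delta$. As a functional of $h$, the last term of (A.11) has norm at most $\|D\|_{(\lambda)}\sup_{\mathcal T}\|Y(I-G_\tau)\|=O_p(\delta^2)=o_p(n^{-1/2})$. This proves (A.10).

*Step 4: the bias.* Take any sequences $\tau_n\in\mathcal T$ and $h^{(n)}$ in the unit ball of $\mathcal F_v$, and put $g_n=\lambda^{1/2}\delta^{-\sigma}G_{\tau_n}h^{(n)}$. By (A.12) and Lemma 4, $[g_n]\le C$. Also $\|g_n\|_\rho\le C\delta^{1-\sigma}\to0$. A sequence that is bounded in $\mathcal F$ and tends to zero in $L_2$ tends to zero weakly in $\mathcal F$. Since $f_0$ is fixed,

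$$B_{\tau_n}(h^{(n)})=\lambda^{1/2}\delta^\sigma[f_0,g_n]_{\tau_n}=o(\delta^{1+\sigma}).\qquad∎$$

**Proof of Theorem 2.** By Lemma 5, $\|S_v\|=O_p(n^{-1/2})+o_p(\delta^{1+\sigma})$, which is $o_p(\lambda w_v)$ under (4.1). By Lemma 1, $\hat f$ is then a minimizer over $\mathcal F_A$ with probability tending to one. The bounds in the proof of Theorem 1 hold for all such minimizers at once, so they retain every component in $A$ with probability tending to one. This proves (i).

In case (ii), (A.1) gives $\delta^{1+\sigma}=O(n^{-1/2})$. This proves the first claim, and shows that $(n^{1/2}S_v)_v$ converges in law to $(Z_v)_v$. For $h\in\mathcal F_v$, the functions $h$ and $\Pi h$ are orthogonal in Lebesgue $L_2$. Under (C3), therefore,

$$\mathrm E\langle Z_v,h\rangle_{\mathcal F}^2\ge c\|h-\Pi h\|_2^2\ge c\|h\|_2^2 .$$

So $\|Z_v\|_{\mathcal F}^2$ is a nontrivial weighted sum of independent $\chi^2_1$ variables. Its law has no atoms and has unbounded support. The two events in Lemma 1 thus have the same limiting probability, which gives (4.2). That limit is less than one if some $c_v$ is finite. The last claim follows by passing to subsequences. ∎

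### A.4. Oracle property

**Proof of Theorem 3.** Put $\gamma_0=1-1/(2m)$. By (A.1),

$$n^{1/2}\delta^{2-\gamma}=\delta^{\gamma_0-\gamma}(\log n)^{(r-1)/2}, \tag{A.15}$$

which tends to infinity exactly when (4.3) holds. For $v\in U$, Lemma 3 gives $\delta^{2-\gamma}/(\lambda w_v)=O_p(1)$. Under (C3) it also gives

$$\Pr\{\lambda w_v\le C\delta^{2-\gamma}(\log n)^{\gamma(r-1)/2}\}\to1. \tag{A.16}$$

*Part (i).* Replace $s$ by $\min(s,a/2)$. Then $s<ma$, and (4.4) still holds because of (4.3). The first condition in (4.1) follows from (A.15). The second follows because (4.4) says that $1+s/(ma)\ge2-\gamma$. Now apply Theorem 2(i) and Corollary 1.

*Part (ii).* We may take $a/2<s'<ma$. As in Theorem 2(ii), $n^{1/2}\|S_v\|$ converges in law to $\|Z_v\|_{\mathcal F}$, which is positive almost surely and has unbounded support. If $\gamma<\gamma_0$, then (A.15) and (A.16) give $n^{1/2}\lambda w_v\to0$ in probability. If $\gamma=\gamma_0$ and $r=1$, they give $\Pr(n^{1/2}\lambda w_v\le C)\to1$. Both conclusions follow from Lemma 1(ii).

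*Part (iii).* If $\gamma<\gamma_0$, use part (ii) with the uniform density. So assume $\gamma_0\le\gamma<1-s/(ma)$. Increasing $s$ slightly, we may assume that it is positive and not an integer. Then $0<\sigma=s/(ma)<1-\gamma$. Let $u=\{1,\dots,a\}$ and

$$\psi(\boldsymbol x)=\sum_{l\ge1}2^{-ls}\prod_{j\in u}\cos(2\pi2^lx_j),\qquad \rho(\boldsymbol x)=1+c_0\,\psi(\boldsymbol x)\cos(2\pi x_p),$$

where $c_0>0$ and $c_0\|\psi\|_\infty\le1/2$. The Weierstrass series $\psi$ has Hölder smoothness $s$: differentiate it $\lfloor s\rfloor$ times and split the sum where $2^{-l}$ equals the size of the increment. Hence $\rho\in\mathcal D^s$. Under $\rho$, the vector $(x_j)_{j\in u}$ is uniform.

The space $\mathcal F_u$ is compactly embedded in $P^uL_2$. So $P^uL_2$ has an orthonormal basis $(\phi_k)$ that is also an orthogonal basis of $\mathcal F_u$, with $\nu_k=\|\phi_k\|_{\mathcal F}^2\ge c$. Write $\psi=\sum_k\psi_k\phi_k$. We claim that, as $t\downarrow0$,

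$$\Psi(t):=\sum_k\frac{t\nu_k}{1+t\nu_k}\psi_k^2=\inf_{g\in\mathcal F_u}\{\|\psi-g\|_2^2+t\|g\|_{\mathcal F}^2\}\asymp t^\sigma. \tag{A.17}$$

Choose $l$ with $2^{-lma}\asymp t^{1/2}$. Truncating the series for $\psi$ at $l$ gives a $g$ with $\|\psi-g\|_2\le C2^{-ls}$ and $\|g\|_{\mathcal F}\le C2^{l(ma-s)}$. This proves the upper bound.

For the lower bound, let $\chi_l=\prod_{j\in u}\sin^{2m}(\pi x_j)\cos(2\pi2^lx_j)$. The factor $\sin^{2m}(\pi x)$ is a trigonometric polynomial of degree $m$ with positive mean. Hence $\langle\psi,\chi_l\rangle_2=c\,2^{-ls}$ once $2^{l-1}>m$. For $g\in\mathcal F_u$, integrate by parts $m$ times in each coordinate of $u$. The boundary terms vanish, and $|\langle g,\chi_l\rangle_2|\le C2^{-lma}\|g\|_{\mathcal F}$. Therefore

$$c\,2^{-ls}\le\|\psi-g\|_2+C2^{-lma}\|g\|_{\mathcal F},$$

which completes the proof of (A.17). In particular, for large $T$,

$$\sum_{\nu_k>T}\psi_k^2\le2\Psi(1/T)\le CT^{-\sigma}. \tag{A.18}$$

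Since $1+\sigma<2-\gamma$, there is a $\beta>(1-\sigma)/2$ with $2(\sigma+\beta)<2-\gamma$. Define

$$f_0=\sum_k\nu_k^{-\beta}\psi_k\phi_k .$$

Because $1-2\beta<\sigma$, summing (A.18) over dyadic ranges gives $\sum_k\nu_k^{1-2\beta}\psi_k^2<\infty$. Thus $f_0\in\mathcal F_u$, $A=\{u\}$, and $v=\{p\}\in U$.

Put $h=\cos(2\pi x_p)$ and $t=\lambda\tau$. As $(x_j)_{j\in u}$ is uniform, $G_\tau\phi_k=\phi_k/(1+t\nu_k)$. It follows that

$$B_\tau(h)=\frac{c_0}2\langle f_0-G_\tau f_0,\psi\rangle_2=\frac{c_0}2\sum_k\nu_k^{-\beta}\frac{t\nu_k}{1+t\nu_k}\psi_k^2 .$$

All terms are nonnegative. Keep those with $\nu_k\le C_1/t$, where $C_1$ is a large constant. By (A.17) and (A.18),

$$B_\tau(h)\ge\frac{c_0}2(t/C_1)^\beta\{\Psi(t)-C(t/C_1)^\sigma\}\ge c\,t^{\sigma+\beta}.$$

Lemma 5 now gives $\|S_v\|\ge c(\lambda\hat\tau)^{\sigma+\beta}-O_p(n^{-1/2})$, with $1/\hat\tau=O_p(1)$. The quantity $\lambda^{\sigma+\beta}\asymp\delta^{2(\sigma+\beta)}$ exceeds $\delta^{2-\gamma}$ by a positive power of $n$, and $\delta^{2-\gamma}\ge n^{-1/2}$ for large $n$ by (A.15). By (A.16), $\Pr(2\|S_v\|>\lambda w_v)\to1$. Lemma 1(ii) finishes the proof. ∎

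### A.5. Growing dimension

**Proof of Theorem 4.** Here $\|\cdot\|_\rho$ is the $L_2$ norm of the design law, and $\ell=\{\log(2p)/n\}^{1/2}$. Lemmas 2 and 4 and Theorem 1 use only the bounds in their assumptions. By (G1), they apply on the coordinates $A\cup\{v\}$ with constants free of $n$ and $v$. By Lemma 1, it suffices to show that the weights on $A$ and their inverses are $O_p(1)$, and that

$$\max_{v\in U}\|S_v\|/(\lambda w_v)\xrightarrow{p}0. \tag{A.19}$$

Let $z_i$ be Hilbert space vectors that depend only on the design. The scalar sub-Gaussian moment bound and Minkowski's inequality give, conditionally on the design,

$$\Big(\mathrm E\Big\|\sum_i\varepsilon_iz_i\Big\|^k\Big)^{1/k}\le C\Big(k\sum_i\|z_i\|^2\Big)^{1/2},\qquad k\ge2. \tag{A.20}$$

With $k\asymp\log(2p)$, this bounds the maximum of $(p+1)^2$ such sums. By symmetrization it also applies to centered averages of bounded independent vectors. Apply it to the kernels $K_j(\boldsymbol x_i,\cdot)$, to the constant, and to their pairwise tensor products. With $J(f)=\sum_j\|P^jf\|_{\mathcal F}$ and $\|f\|_+=|P^\emptyset f|+J(f)$, we obtain, uniformly in $f,g\in\mathcal F$,

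$$|\langle\varepsilon,f\rangle_n|\le O_p(\ell)\|f\|_+,\qquad|(\mathbb P_n-\mathbb P)(fg)|\le O_p(\ell)\|f\|_+\|g\|_+ . \tag{A.21}$$

*Case (i), the weights.* By (A.3) and (G2), $\|f-P^\emptyset f\|_\infty^2\le Cpn\delta^2\|f\|_{(\lambda_0)}^2$. Also $|P^\emptyset f|\le\|f\|_\rho+\|f-P^\emptyset f\|_\infty$. Thus $\|R_{\boldsymbol x}\|_{(\lambda_0)}^2\le\Lambda$, where $\Lambda=Cpn\delta^2=o(n/\log n)$.

We use the following consequence of the intrinsic dimension Bernstein inequality (Tropp (2015, Theorem 7.3.1); see Minsker (2017) for Hilbert spaces). If $\|R\|^2\le\Lambda=o(n)$ and $\|\mathrm E(R\otimes R)\|=1$, then for large $n$,

$$\Pr\{\|(\mathbb P_n-\mathbb P)(R\otimes R)\|>1/2\}\le C\Lambda e^{-cn/\Lambda}.$$

The norm condition holds for $R_{\boldsymbol x}$ because constants are not penalized. So, with probability tending to one, the inner product $\langle f,g\rangle_*=\langle f,g\rangle_n+\lambda_0[f,g]$ satisfies $\|f\|_*^2\ge\|f\|_{(\lambda_0)}^2/2$. We work on this event.

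Write $\tilde f-f_0=f^\circ+\xi$, where $\langle f^\circ,g\rangle_*=-\lambda_0[f_0,g]$ and $\langle\xi,g\rangle_*=\langle\varepsilon,g\rangle_n$. Then $\|f^\circ\|_*\le C\delta$, so $\max_j\|P^jf^\circ\|_2\le C\delta$ by (G2).

Let $(\phi_k,\nu_k)$ be the eigensystem of $\mathcal F_j$, as in Section A.4. Let $g_k$ represent $f\mapsto\langle f,\phi_k\rangle_2$ in $\langle\cdot,\cdot\rangle_*$. By (G2), $(1+\lambda_0\nu_k)\langle f,\phi_k\rangle_2^2\le C\|f\|_*^2$, and so $\|g_k\|_*^2\le C/(1+\lambda_0\nu_k)$. Now $P^j\xi=\sum_i\varepsilon_iz_i$ with $z_i=n^{-1}\sum_kg_k(\boldsymbol x_i)\phi_k$, and

$$\sum_i\|z_i\|_2^2=\frac1n\sum_k\|g_k\|_n^2\le\frac Cn\sum_k\frac1{1+\lambda_0\nu_k}\le C\delta^2 .$$

The last step integrates the bound $\sum_k\phi_k(x)^2/(1+\lambda_0\nu_k)\le CN(\lambda_0)$, which is (A.3). By (A.20), $\max_j\|P^j(\tilde f-f_0)\|_2=O_p\{\delta(\log n)^{1/2}\}$. The weights on $A$ therefore have positive finite limits, and

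$$\max_{v\in U}(\lambda w_v)^{-1}=O_p\{\delta^{\gamma-2}(\log n)^{\gamma/2}\}. \tag{A.22}$$

*Case (i), the functionals $S_v$.* Let $G$ be $G_\tau$ with all $\tau_u=1$. For $h$ in the unit ball of $\mathcal F_v$,

$$S_v(h)=\langle e,Gh\rangle_n+\langle D,\Pi h-Gh\rangle_\rho+\langle\varepsilon,h-Gh\rangle_n+(\mathbb P_n-\mathbb P)(Dh)-(\mathbb P_n-\mathbb P)(D\,Gh).$$

We bound the five terms uniformly in $h$ and $v$. The first two are $O_p(\delta^{1+s/m})$ by (A.8), (A.12), and Lemma 4.

For the third, (A.2) on $\mathcal F_A$ shows that, with probability tending to one, $\|Gh\|_n\le2\|Gh\|_{(\lambda)}\le2\|h\|_\rho$ for all $h$. On this event, an orthonormal basis $(h_k)$ of $\mathcal F_v$ has $\sum_k\|h_k-Gh_k\|_n^2\le C$. So the third term is $O_p(\ell)$ by (A.20).

The fourth is $O_p(\ell)$ by (A.21). The fifth is $O_p(n^{1/2}\delta^3)=O_p(n^{-1/2})$ by (A.2) on $\mathcal F_A$. Since $s\le1/2$, we conclude that $\max_v\|S_v\|=O_p\{\delta^{1+s/m}(\log n)^{1/2}\}$. Together with (A.22) and $\gamma>1-s/m$, this gives (A.19).

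*Case (ii).* Put $\Delta=\tilde f-f_0$. The definition of the COSSO gives

$$\|\Delta\|_n^2+\lambda_0J(\Delta)\le2\langle\varepsilon,\Delta\rangle_n+2\lambda_0J(f_0).$$

We have $\|\Delta\|_+\le\|\Delta\|_n+CJ(\Delta)$ and $\ell=o(\lambda_0)$. The first bound in (A.21) therefore gives $\|\Delta\|_n^2=O_p(\lambda_0)$ and $\|\Delta\|_+=O_p(1)$. The second then gives $\|\Delta\|_\rho^2=O_p(\lambda_0)$. By (G2), the weights on $A$ have positive finite limits, and

$$\max_{v\in U}w_v^{-1}=O_p(\lambda_0^{\gamma/2})=O_p\{n^{-1}(\log n)^{\gamma/2}\}=o_p(\lambda).$$

Since $\max_v\|S_v\|\le C\|e\|_n=O_p(1)$, (A.19) holds. ∎

## References

Bach, F. (2008). Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.* **9**, 1179-1225.

Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

Gilbarg, D. and Trudinger, N. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin.

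Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49**, 1514-1536.

Huang, J., Horowitz, J. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38**, 2282-2313.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* **38**, 3660-3695.

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* **28**, 734-755.

Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* **34**, 2272-2297.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* **127**, 111-119.

Park, S., Kim, K. and Kim, Y. (2026). SCAN: Neural additive networks for scalable high-order component selection and estimation. arXiv:2611.30452.

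Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13**, 389-427.

Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4**, 203-208.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41**, 2608-2638.

Storlie, C., Bondell, H., Reich, B. and Zhang, H. H. (2011). Surface estimation, variable selection, and the nonparametric oracle property. *Statist. Sinica* **21**, 679-705.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1-230.

Wahba, G. (1990). *Spline Models for Observational Data.* SIAM, Philadelphia.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

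Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.* **106**, 1099-1112.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
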